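# Exact minimax risk for bandwidth matrix selection and the cost of a single pilot

Claude

*Autonomous unpublished manuscript*

## Summary

How close does the best pilot bring smoothed cross-validation to the best possible bandwidth selector? We answer this for the normal kernel in dimension $d$, in the local asymptotic minimax sense, over Sobolev neighbourhoods of known radius and known smoothness $2+d/4<s<4+d/4$. The exact minimax constant equals the minimax risk of a linear estimation problem in Gaussian white noise. Smoothed cross-validation with a nonrandom pilot of the rate-optimal scale never attains it. For one linear feature of the bandwidth matrix, explicit pilots come within a factor 1.17 in squared error and give the shortest equal-tailed intervals. For the whole matrix, at spherically symmetric densities, the best such pilot loses a factor of exact order $d$ in excess mean integrated squared error. We also identify the local minimax constant for integrated squared density derivatives below the root-$n$ rate, and prove that quadratic estimators do not attain it.

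*Key words:* kernel density estimation; limit experiment; local asymptotic minimax; quadratic functional; smoothed cross-validation; unconstrained bandwidth matrices.

## 1. Introduction

Smoothed cross-validation (SCV) chooses the bandwidth of a kernel density estimator by estimating the integrated squared bias from presmoothed data (Hall, Marron & Park 1992). Duong & Hazelton (2005) developed it for bandwidth matrices with a scalar pilot. Chacón & Duong (2012) freed the pilot matrix, and their simulations showed gains that appeared to grow with the dimension. Two questions follow. What is the best pilot when its whole shape is free? How far is the resulting selector from the best of all selectors?

For very smooth densities there is a benchmark. Root-$n$ selectors exist (Chiu 1991; Jones, Marron & Park 1991; Wu & Tsai 2004), and Fan & Marron (1992) found the best univariate constant. For less smooth densities the pilot affects the error at first order. Here Hall & Marron (1991) gave lower bounds on the rate, but to our knowledge the best constant is unknown, even for $d=1$.

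The obstacle is an older problem, the estimation of quadratic functionals such as $\int (f'')^2$. Optimal rates are known, as are efficient estimators in the root-$n$ case (Bickel & Ritov 1988; Birgé & Massart 1995; Laurent 1996). Below that rate, Donoho & Nussbaum (1990) found the best *quadratic* estimator in the white noise model. Cai & Low (2005) showed that nonquadratic estimators can improve the rate on classes that are not quadratically convex, and Klemelä (2006) obtained sharp or nearly sharp adaptive constants on certain $\ell_p$ bodies. These results leave open the minimax constant among all estimators on a Sobolev ball.

We identify the local version of that constant and transfer it to bandwidth selection. At the relevant frequencies, the power spectrum of the density is in effect observed in Gaussian white noise. The optimal bandwidth matrix becomes a linear functional of the spectrum, and a pilot becomes a linear filter.

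Section 2 gives the minimax constants. Section 3 finds optimal pilots and measures what is lost by using only one. Section 4 gives numerical values of the bounds and describes a selector that combines many pilots. Proofs are in the Appendix.

## 2. Optimal bandwidth selection below the root-$n$ rate

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $\mathbb R^d$. Write $\varphi_g(t)=\int e^{it^\top x}g(x)\,dx$ and $R(g)=\int g^2$. Frequency integrals use $\nu(dt)=(2\pi)^{-d}dt$, with $\langle u,v\rangle=\int uv\,d\nu$ and $\|u\|^2=\int|u|^2d\nu$. Put
$$\omega(t)=|t|^{2s},\qquad |g|_s^2=\langle\omega,|\varphi_g|^2\rangle .$$
Fix $B>0$ and a centre $f_0$ satisfying the following condition.

**(D)** $f_0$ is a bounded continuous density with $|f_0|_s<\infty$.

A sequence of densities $(f_n)$ is *local* if $|f_n-f_0|_s^2\le B$ and $\sup|f_n-f_0|\to0$, however slowly.

We begin with functionals $Q(f)=\langle a,|\varphi_f|^2\rangle$ of the following kind.

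**(A)** The function $a$ takes values in a Euclidean space. It is even, not identically zero, continuous off the origin and homogeneous of degree $2m$, where $0\le m<s<2m+d/4$.

For example, $a=1$ gives $\int f^2$, and $a(t)=t^{2m}$ gives $\int(f^{(m)})^2$ on the line. Set
$$T=n^{2/(4s+d)},\qquad \gamma=\frac{4(s-m)}{4s+d}<\frac12,\qquad r_n=T^{2m-2s}=n^{-\gamma},\qquad \sigma^2=2R(f_0).$$

Let $\mathcal P$ consist of the bounded even functions $p\ge0$ with compact support in $\mathbb R^d\setminus\{0\}$ and $\langle\omega,p\rangle<B$. In the *white noise problem* one observes
$$Y(w)=\langle w,p\rangle+\sigma W(w)\qquad\text{for all even }w\in L_2(\nu),$$
where $W$ is centred Gaussian with covariance $\langle w,w'\rangle$. The target is $\theta(p)=\langle a,p\rangle$. Define
$$V(a)=\inf_{\delta}\sup_{p\in\mathcal P}\mathbb E|\delta(Y)-\theta(p)|^2,$$
and let $V_{\rm lin}(a)$ be the same infimum over affine rules $Y(w)+b$.

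**Theorem 1.** *Suppose that (D) and (A) hold. Then*
$$\inf_{(\hat Q_n)}\ \sup_{(f_n)\ \rm local}\ \limsup_{n\to\infty}\ r_n^{-2}\,\mathbb E_{f_n}|\hat Q_n-Q(f_n)|^2=V(a),$$
*where the infimum is over all estimators. Moreover $0<V(a)<V_{\rm lin}(a)<\infty$, and both constants depend on $(\sigma,B)$ only through the factor $\sigma^{2\gamma}B^{2-2\gamma}$.*

Now let $K$ be the standard normal kernel. The kernel estimator with positive-definite bandwidth matrix $\mathbf H$ has mean integrated squared error
$$\mathrm{MISE}(\mathbf H)=\frac{R(K)}{n|\mathbf H|^{1/2}}+\int(1-e^{-t^\top\mathbf Ht/2})^2|\varphi_f|^2d\nu-\frac1n\int e^{-t^\top\mathbf Ht}|\varphi_f|^2d\nu. \tag{1}$$
Let $\mathbf H_{\rm MISE}$ be a minimizer. For bandwidth selection we take $m=2$ and assume the following.

**(S)** $2+d/4<s<4+d/4$.

Put $h=n^{-1/(d+4)}$. At the upper endpoint of (S), $r_n$ reaches $n^{-1/2}$. At the lower endpoint, the pilot scale $1/T$ shrinks to $h$.

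The limit of $h^{-4}\mathrm{MISE}(h^2\mathbf C)$ at $f_0$ is
$$J(\mathbf C)=R(K)|\mathbf C|^{-1/2}+\tfrac14\int(t^\top\mathbf Ct)^2|\varphi_{f_0}|^2d\nu .$$
The first term is convex and the second is a positive-definite quadratic form. Hence $J$ has a unique minimizer $\mathbf C_0$, and its Hessian $\mathcal A$ there is a positive-definite operator on symmetric matrices. The influence of frequency $t$ on the optimal matrix is
$$a_0(t)=-\tfrac12\mathcal A^{-1}\big[(t^\top\mathbf C_0t)\,tt^\top\big].$$

For a nonzero linear map $\Gamma$ on symmetric matrices, define the error and risk of a selector $\hat{\mathbf H}$ by
$$\Delta_n=\frac{\Gamma(\hat{\mathbf H}-\mathbf H_{\rm MISE})}{h^2r_n},\qquad \mathcal R_\Gamma(\hat{\mathbf H})=\sup_{M>0}\ \sup_{(f_n)\ \rm local}\ \limsup_{n\to\infty}\mathbb E_{f_n}\min(M,|\Delta_n|^2).$$
Here $\mathbf H_{\rm MISE}$ refers to $f_n$, and the truncation at $M$ is the usual one in local minimax theory. The *regret* $\mathcal R(\hat{\mathbf H})$ is defined in the same way, with $|\Delta_n|^2$ replaced by
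$$r_n^{-2}\{\mathrm{MISE}(\hat{\mathbf H})/\mathrm{MISE}(\mathbf H_{\rm MISE})-1\}.$$

**Theorem 2.** *Suppose that (D) and (S) hold. Then, over all selectors,*
$$\inf_{\hat{\mathbf H}}\mathcal R_\Gamma(\hat{\mathbf H})=V(\Gamma a_0).$$
*The regret is the special case $\mathcal R=\mathcal R_{\Gamma_0}$ with $\Gamma_0=\{\mathcal A/(2J(\mathbf C_0))\}^{1/2}$. For a given $\Gamma$, or for the regret, and for each $\varepsilon>0$, one selector built from $d,s,B,\varepsilon$ comes within $\varepsilon$ of the infimum at every $f_0$ satisfying (D).*

## 3. Optimal pilots for smoothed cross-validation

An unbiased estimator of $|\varphi_f(t)|^2$ is
$$I_n(t)=\frac1{n(n-1)}\sum_{i\ne j}e^{it^\top(X_i-X_j)} .$$
A pilot kernel $L$ with pilot matrix $\mathbf G=T^{-2}\mathbf G_0$ acts through the filter $\kappa(t)=\varphi_L(\mathbf G_0^{1/2}t)^2$. It gives the criterion
$$\mathrm{SCV}(\mathbf H)=\frac{R(K)}{n|\mathbf H|^{1/2}}+\int(1-e^{-t^\top\mathbf Ht/2})^2\,\kappa(t/T)\,I_n(t)\,d\nu. \tag{2}$$
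We allow any filter satisfying the next condition.

**(L)** $\kappa$ is even, nonnegative and bounded, $\kappa(t)\to1$ as $t\to0$, and $|t|^4\kappa(t)$ is bounded and integrable.

A *fixed-pilot selector* is a minimizer of (2), with nonrandom $\kappa$, plus any nonrandom matrix shift. The filter and the shift may depend on $f_0$. We also allow the terms $i=j$ to be kept, as in Chacón & Duong (2012), which replaces $I_n$ by $n^{-1}+(1-n^{-1})I_n$.

For real-valued $a$, with positive and negative parts $a_\pm$, put $q=2(1-\gamma)/\gamma$ and
$$S_\pm=\frac{2(2\pi)^{-d}}{(4m+d)(q+1)(q+2)}\int_{|\xi|=1}a_\pm(\xi)^{q+2}d\xi,\qquad S=\big(S_+^{1/(q+1)}+S_-^{1/(q+1)}\big)^{q+1}.$$
The integral is with respect to surface measure.

**Theorem 3.** *(i) Suppose that (D) and (A) hold and that $a$ is real-valued. With $\tau^2=\gamma/(1-\gamma)<1$,*
$$V_{\rm lin}(a)=\Big(\frac{\sigma^2S}{\gamma}\Big)^{\gamma}\Big\{\frac{B^2}{4(1-\gamma)}\Big\}^{1-\gamma},\qquad 1<\frac{V_{\rm lin}(a)}{V(a)}\le\Big(\frac{e^{\tau^2}}{1+\tau^2}\Big)^{1/2}<1.17. \tag{3}$$

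*(ii) Suppose that (D) and (S) hold. Every fixed-pilot selector has*
$$\mathcal R_\Gamma\ge V_{\rm lin}(\Gamma a_0)>V(\Gamma a_0).$$
*If $\Gamma$ is real-valued and $a=\Gamma a_0$, the infimum over fixed-pilot selectors equals $V_{\rm lin}(a)$. It is approached as $\eta\to0$, with a suitable shift, by the filters $\kappa_\eta=\max(\kappa_*,1_{\{|t|\le\eta\}})$. Here $\kappa_*=0$ where $a=0$, and*
$$\kappa_*(t)=\Big(1-\frac{\lambda_\pm|t|^{2s}}{|a(t)|}\Big)_+\ \text{ where }\pm a(t)>0,\qquad \lambda_\pm=\frac{2\{(1-\gamma)V_{\rm lin}(a)\}^{1/2}}{B}\Big(\frac{S_\pm}{S}\Big)^{1/(q+1)}. \tag{4}$$

As an example, the first-order error in $\log|\mathbf H|$ corresponds to $\Gamma\mathbf E=\mathrm{tr}(\mathbf C_0^{-1}\mathbf E)$. Homogeneity of the two terms of $J$ gives $\mathcal A\mathbf C_0=J(\mathbf C_0)\mathbf C_0^{-1}$, so that for some $\lambda>0$
$$\kappa_*(t)=\{1-\lambda|t|^{2s}/(t^\top\mathbf C_0t)^2\}_+ .$$
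Its contours are in general not ellipsoids, so freeing the matrix of a spherical pilot kernel is not enough to produce it.

For interval estimation, fixed pilots lose nothing, and the optimum over all selectors has a closed form.

**Corollary 1.** *Suppose that (D) and (S) hold, that $\Gamma$ is real-valued, and that $0<\alpha<1/2$. Call $x$ attainable if some selector has $\limsup P_{f_n}(\pm\Delta_n>x)\le\alpha$, for each sign and every local sequence. The infimum of the attainable $x$ is*
$$x_\alpha=z_\alpha^{\gamma}\Big\{\frac{V_{\rm lin}(\Gamma a_0)}{\gamma^\gamma(1-\gamma)^{1-\gamma}}\Big\}^{1/2},$$
*where $z_\alpha$ is the upper $\alpha$ normal quantile. Fixed-pilot selectors give the same infimum.*

For functionals, the strict gap extends to all *quadratic estimators*, meaning sums $\sum_{i,j}k_n(X_i,X_j)$ whose terms are square-integrable under $f_0$.

**Corollary 2.** *Suppose that (D) and (A) hold with $a\ge0$. If the infimum in Theorem 1 is restricted to quadratic estimators, it equals $V_{\rm lin}(a)$. Hence no quadratic estimator is locally asymptotically minimax.*

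The filter (4) changes with the feature $\Gamma$. The next result measures the cost of making one pilot serve all $d(d+1)/2$ features.

**Theorem 4.** *Suppose that (D) and (S) hold, that $d\ge2$, and that $f_0$ is spherically symmetric. There are absolute constants $0<c<C<\infty$ such that*
$$c\,d\ \le\ \frac{\inf\{\mathcal R(\hat{\mathbf H}):\hat{\mathbf H}\text{ a fixed-pilot selector}\}}{\inf\{\mathcal R(\hat{\mathbf H}):\hat{\mathbf H}\text{ any selector}\}}\ \le\ C\,d .$$
*With suitable tuning constants, the selector of Section 4.2 has regret at most $C$ times the denominator.*

*Remark 1.* We do not obtain a closed form for $V(a)$. The proof expresses it as a limit of finite-dimensional normal mean problems. Adaptation to unknown $s$ or $B$ and the endpoints of (S) are not treated. The fixed-pilot bounds do not cover data-driven pilots, although the lower bound of Theorem 2 does.

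## 4. Numerical values and implementation

### 4.1. Efficiency for a single feature

The table evaluates the upper bound in (3) for bandwidth selection, rounded upwards. It applies to every $f_0$ satisfying (D), every $B$ and every real-valued $\Gamma$.

| | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| $s=3$ | 1.040 | 1.033 | 1.028 |
| $s=4$ | 1.135 | 1.112 | 1.095 |

### 4.2. A selector with many pilots

The following construction adapts the polyhedral estimate of Juditsky & Nemirovski (2020). Let $N=d(d+1)/2$ and identify symmetric matrices isometrically with $\mathbb R^N$.

(i) Choose a $\frac12$-net $\mathcal E$ of the unit sphere of $\mathbb R^N$ with at most $5^N$ points.

(ii) For each $e\in\mathcal E$, let $\hat{\mathbf H}_e$ minimize (2) with the filter
$$\kappa_e=\max\big\{1_{\{|t|\le\eta\}},\ (1-\lambda\omega/|e^\top\Gamma_0a_0|)_+\big\}.$$

(iii) Return a symmetric matrix $\mathbf H$ minimizing $\max_e|e^\top\Gamma_0(\hat{\mathbf H}_e-\mathbf H)|$.

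Step (iii) is a linear program. The size of the net limits direct use to small $d$.

## Appendix: Proofs

The letters $c,C$ denote positive constants that may change. If a selector fails to exist or to be positive-definite, it is defined arbitrarily. For the selectors constructed here this event has vanishing probability.

Put $m'=\min(2m,s)$, so that $0\le 2s-2m'<d/2$, and note that $n=T^{2s+d/2}$. Define
$$p_g(t)=T^{2s+d}|\varphi_g(Tt)|^2,\qquad Y_n(w)=T^{2s}\int w(t/T)I_n(t)\,d\nu .$$
Then
$$\mathbb E_fY_n(w)=\langle w,p_f\rangle,\qquad \langle\omega,p_g\rangle=|g|_s^2,\qquad Q(f)=r_n\langle a,p_f\rangle .$$
Write $Z_n(w)=Y_n(w)-\langle w,p_{f_n}\rangle$. Since $|f_0|_s<\infty$, the triangle inequality gives, for every local sequence and $\eta>0$,
$$\limsup_n\langle\omega1_{\{|t|>\eta\}},p_{f_n}\rangle\le B. \tag{5}$$

**Lemma 1.** *Let $w_n\to w$ pointwise, where the $w_n$ are even and have a common envelope that is bounded, integrable and $O(|t|^{2m})$. Along any local sequence, $Z_n(w_n)\to\sigma W(w)$ in distribution and in second moment. The convergence is joint for finitely many such sequences.*

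*Proof.* By linearity it suffices to treat one real sequence. The statistic $T^{-2s}Y_n(w)$ is a U-statistic with kernel $k(x-y)$, where $k$ has Fourier transform $w(\cdot/T)$. Thus $\sup|k|\le CT^d$ and $R(k)=T^d\|w\|^2$.

The linear part of $Z_n(w)$ has variance at most
$$4T^{4s}n^{-1}\sup f_n\int w(t/T)^2|\varphi_{f_n}|^2d\nu\le CT^{2s-2m'-d/2}\to0 .$$
The degenerate part has variance at most $C\|w\|^2$. Applying both bounds to $w_n-w$ reduces the proof to $w_n=w$ with $\|w\|>0$.

Let $H_{ij}$ be the doubly centred version of $k(X_i-X_j)$. The density of $X_1-X_2$ converges uniformly to a bounded continuous function whose value at zero is $R(f_0)$. The centring terms have bounded second moments. Hence $\mathbb EH_{12}^2\sim T^dR(f_0)\|w\|^2$, which gives the limiting variance $\sigma^2\|w\|^2$.

By de Jong (1987, Proposition 3.2), the degenerate part is asymptotically normal if
$$n^{-2}\mathbb EH_{12}^4+n^{-1}\mathbb EH_{12}^2H_{13}^2+\mathbb EH_{12}H_{23}H_{34}H_{41}=o\{(\mathbb EH_{12}^2)^2\}.$$
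The first two terms are $O(n^{-2}T^{3d})$ and $O(n^{-1}T^{2d})$. The operator on $L_2(f_n)$ with the centred kernel has norm at most $\sup f_n\sup|w|$, so the third term is $O(T^d)$. All three are $o(T^{2d})$. ∎

The next lemma builds priors that are as hard to detect as the white noise problem predicts. Random perturbations with sharp second moments are familiar from minimax testing (Ermakov 1990; Ingster & Suslina 2003).

**Lemma 2.** *Let $p\in\mathcal P$. Take finitely many sequences of even functions $w_n\to w$ pointwise, with $|w_n|\le C|t|^{2m}$. There are priors $\Pi_n$, carried by sets $\mathcal S_n$ of densities $f_0+g$ and symmetric under $g\mapsto-g$, with the following properties.*

*(i) Every sequence $f_n\in\mathcal S_n$ is local, has $|f_n-f_0|\le o(1)f_0$, and satisfies $\langle w_n,p_{f_n}-p_{f_0}\rangle\to\langle w,p\rangle$.*

*(ii) Let $\Lambda_n$ be the likelihood ratio of the $\Pi_n$-mixture of $n$-samples to an $n$-sample from $f_0$. Let $\rho=\int gg'/f_0$ for independent draws $g,g'$. Then*
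$$\limsup\tfrac12n^2\mathbb E\rho^2\le\|p\|^2/\sigma^2,\qquad\limsup\mathbb E_{f_0}\Lambda_n^2\le\exp(\|p\|^2/\sigma^2).$$

*Proof.* For $p=0$ take $g=0$. Otherwise put $\bar p=p/\langle1,p\rangle$.

*Construction.* Fix a finite union $F$ of closed cubes inside $\{f_0>0\}$, and let $R_F=\int_Ff_0^2$. Fix a nonzero smooth $\chi$, with $0\le\chi\le1$ and compact support in $(0,1)^d$. Put $D=T^{1/4}$ and $\ell=D/T$.

Draw a frequency $\zeta$ from $\bar p\,d\nu$ and an independent uniform phase $U$. Set
$$G(y)=\sqrt2\,\chi(y/D)\{\cos(\zeta^\top y+U)-z\},$$
with $z$ chosen so that $\int G=0$. Since $|\zeta|$ is bounded below, $z=O(D^{-j})$ uniformly, for every $j$. The law of $G$ is symmetric.

Index by $i$ the cubes of the grid of side $\ell$ that lie in $F$, and let $x_i$ be their lower corners. With independent copies $G_i$, define
$$g=\sum_ig_i,\qquad g_i(x)=Af_0(x_i)T^{-s}G_i\{T(x-x_i)\},\qquad A^2=\frac{\langle1,p\rangle}{R_FR(\chi)} .$$
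The $g_i$ have disjoint supports and integral zero, and $|g|\le CT^{-s}f_0$. So $f_0+g$ is a density for large $n$.

*Spectrum.* Averaging over $U$ and $\zeta$ shows that, apart from the negligible terms in $z$,
$$\mathbb E|\varphi_G|^2=D^dR(\chi)\,\bar p*k_D,\qquad k_D(t)=D^d|\varphi_\chi(Dt)|^2/R(\chi).$$
Here $k_D$ is a rapidly decreasing approximate identity for $\nu$. Since $\ell^d\sum_if_0(x_i)^2\to R_F$, it follows that $\mathbb Ep_g\to p$ in $L_1\{(1+\omega)\nu\}$.

Let $b$ be $\omega$ or a coordinate of $w_n$. Write $\langle b,p_g\rangle=\sum_{i,j}M_{ij}$, where
$$M_{ij}=T^{2s}\int b(t/T)\varphi_{g_i}\overline{\varphi_{g_j}}\,d\nu .$$
Both $R(g_i)$ and $\|b(\cdot/T)\varphi_{g_i}\|^2$ are uniformly $O(T^{-2s}\ell^d)$. The diagonal terms are therefore independent and $O(\ell^d)$, and their sum has variance $O(\ell^d)$.

The $g_j$ are orthogonal, so Bessel's inequality gives $\sum_jM_{ij}^2=O(\ell^{2d})$. By symmetry of signs, the off-diagonal sum has mean zero and variance $O(\ell^d)$. Hence, in probability,
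$$\langle w_n,p_g\rangle\to\langle w,p\rangle,\qquad |g|_s^2\to\langle\omega,p\rangle<B .$$

It remains to bound the cross term $2T^{2s}\int w_n(t/T)\varphi_{f_0}\overline{\varphi_g}\,d\nu$. Its part over $|t|>T$ is at most
$$C|g|_s\Big(\int_{|t|>T}\omega|\varphi_{f_0}|^2d\nu\Big)^{1/2}=o_P(1).$$
Its part over $|t|\le T$ has mean zero. By Bessel's inequality its variance is at most $CT^{2s-2m'}\ell^d$, which tends to zero because $\ell^d=T^{-3d/4}$.

*Second moment.* We have $\rho=\sum_i\rho_i$, where the $\rho_i=\int g_ig_i'/f_0$ are independent and symmetric. Also $n|\rho_i|\le CT^{d/2}\ell^d\to0$. Since $1+\rho\ge0$,
$$\mathbb E_{f_0}\Lambda_n^2=\mathbb E(1+\rho)^n\le\prod_i\mathbb E\cosh(n\rho_i)\le\exp\big[\{\tfrac12+o(1)\}n^2\mathbb E\rho^2\big].$$
The covariance of $G$ is
$$\chi(y/D)\chi(y'/D)\{\psi(y-y')+O(D^{-d})\},\qquad \psi(y)=\mathbb E\cos(\zeta^\top y),$$
and $R(\psi)=\|\bar p\|^2$. Its squared $L_2$ norm is thus at most $D^d\{\|\bar p\|^2+o(1)\}$. As $f_0$ is uniformly continuous and positive on $F$,
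$$\tfrac12n^2\mathbb E\rho^2\le\{\tfrac12+o(1)\}\,n^2T^{-4s-2d}A^4D^d\|\bar p\|^2\sum_if_0(x_i)^2\longrightarrow\frac{\|p\|^2}{2R_FR(\chi)^2}.$$

Now condition the prior on a symmetric event, of probability tending to one, on which the convergences above hold uniformly. This multiplies the two moment bounds by $1+o(1)$. Finally, $R_FR(\chi)^2$ can be made arbitrarily close to $R(f_0)$. A diagonal choice of $F$ and $\chi$ completes the proof. ∎

**Proof of Theorem 1.** Let $V_*\le V$ be the supremum of the Bayes risks of finitely supported priors on $\mathcal P$.

*Scaling.* Replacing $p(t)$ by $up(vt)$, with $u,v>0$, gives an equivalent problem. In it $\sigma$, $B$ and $\theta$ are multiplied by $uv^{-d/2}$, $uv^{-d-2s}$ and $uv^{-d-2m}$ respectively. This proves the stated scaling for $V_*$, $V$ and $V_{\rm lin}$, as in Donoho & Low (1992).

*Lower bound.* Take a prior with weights $\pi_j$ on $p_1,\dots,p_k$. Apply Lemma 2 to each $p_j$, with test functions $a,p_1,\dots,p_k$, and call the likelihood ratios $\Lambda_{nj}$. By Lemma 1, the vector $(Y_n(p_l))_l$ converges to its white noise counterpart. The limit has parameter $p_j$ under the $j$th mixture and parameter $0$ under $f_0$.

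The white noise likelihood ratio is
$$\Lambda_j=\exp\big[\{Y(p_j)-\tfrac12\|p_j\|^2\}/\sigma^2\big],\qquad \mathbb E_0\Lambda_j^2=\exp(\|p_j\|^2/\sigma^2).$$
Write $\min(\Lambda_j,u)=F_u\{Y(p_j)\}$, where $F_u$ is bounded and continuous. Expand the square below. The cross term is an expectation under the $j$th mixture, so Lemma 2(ii) gives
$$\limsup_n\mathbb E_{f_0}[\Lambda_{nj}-F_u\{Y_n(p_j)\}]^2\le\mathbb E_0\{\Lambda_j-\min(\Lambda_j,u)\}^2 .$$
Letting $u\to\infty$ yields
$$(\Lambda_{n1},\dots,\Lambda_{nk})\to(\Lambda_1,\dots,\Lambda_k)\quad\text{in distribution under }f_0. \tag{6}$$
This use of matching second moments follows the idea of Janson (1995).

Under the $j$th prior, $\{Q(f)-Q(f_0)\}/r_n\to\theta(p_j)$ uniformly. Truncate the loss at a level exceeding the squared diameter of the points $\theta(p_j)$. Projecting an estimate onto their convex hull cannot increase its distance to any of them. So the average truncated risk of any estimator is at least
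$$\mathbb E_{f_0}\min_z\sum_j\pi_j\Lambda_{nj}|z-\theta(p_j)|^2-o(1).$$
By (6) and Fatou's lemma, the lower limit is at least the white noise Bayes risk. Choosing a nearly worst density for each $n$ gives a local sequence. Hence the local minimax risk is at least $V_*$, even with truncated loss.

*Upper bound.* Fix $\varepsilon\in(0,1)$. Choose $\eta$ so small that $\sigma\|a1_{\{|t|\le\eta\}}\|\le\varepsilon$ and $|a|\le\varepsilon\omega/(2B)$ on $|t|>1/\eta$. Partition $\{\eta<|t|\le1/\eta\}$ into symmetric sets $A_1,\dots,A_k$ of positive measure such that, for $t,t'$ in the same set,
$$\omega(t')\le(1+\varepsilon)\omega(t),\qquad|a(t')-a(t)|\le\varepsilon\omega(t)/(2B).$$
For $x\in[0,\infty)^k$ let $p^x=\sum_jx_j1_{A_j}/\nu(A_j)$. Let $\mathcal X$ be the compact set on which $\langle\omega,p^x\rangle\le(1+\varepsilon)^2B$.

In this submodel the vector $(Y(1_{A_j}))_j$ is sufficient, and it is normal with mean $x$. For a normal mean in a compact set and squared loss, a least favourable prior exists and its posterior mean $\Psi$ is minimax (Wald 1950). The function $\Psi$ is bounded. It is also Lipschitz, since its derivatives are multiples of posterior covariances. Approximating the prior by finite priors and using scaling, its maximum risk is at most $(1+\varepsilon)^6V_*$.

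Define
$$\hat Q_n=r_n\big[Y_n(a1_{\{|t|\le\eta\}})+\Psi\{(Y_n(1_{A_j}))_j\}\big].$$
Along a local sequence put $x_n=(\langle1_{A_j},p_{f_n}\rangle)_j$. By (5), for large $n$,
$$x_n\in\mathcal X,\qquad|\langle a1_{\{|t|>\eta\}},p_{f_n}\rangle-\theta(p^{x_n})|\le2\varepsilon .$$
The normalized error of $\hat Q_n$ is
$$Z_n(a1_{\{|t|\le\eta\}})+\Psi\{x_n+(Z_n(1_{A_j}))_j\}-\langle a1_{\{|t|>\eta\}},p_{f_n}\rangle. \tag{7}$$
By Lemma 1 its root mean square is asymptotically at most $(1+\varepsilon)^3V_*^{1/2}+3\varepsilon$. The same rule has the same bound in the white noise problem. Letting $\varepsilon\to0$ shows that both $V$ and the local minimax risk equal $V_*$.

*Strict inequality.* A two-point prior gives $V>0$, and $w=a1_{\{|t|\le1\}}$ gives $V_{\rm lin}<\infty$. We improve affine rules by truncation, in the spirit of Sacks & Strawderman (1982).

Suppose $Y(w)+b$ has bias of norm at most $\beta$ throughout $\mathcal P$. Comparing $p=0$ with $p$ concentrated near $\pm t$ gives
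$$|w-a|\le2\beta\omega/B\quad\text{almost everywhere}. \tag{8}$$
Every affine rule with maximum risk at most $V_{\rm lin}+1$ satisfies this with $\beta^2=V_{\rm lin}+1$.

Since $m<s$, there are a unit vector $e$ and a compact symmetric set $A\not\ni0$ of positive measure on which $e^\top a\ge4\beta\omega/B$. On $A$ we have $\frac12e^\top a\le e^\top w\le\frac32e^\top a$. So $U=Y(e^\top w1_A)$ has variance at least $c$ and mean in $[0,C]$, uniformly over these rules and over $p$.

Subtract $e(U-C-\beta)_+$ from the rule. Given $U$, the expected original error in direction $e$ is at least $U-C-\beta$. The risk therefore falls by at least $\mathbb E(U-C-\beta)_+^2$, which is bounded away from zero. Thus $V<V_{\rm lin}$. ∎

We now linearize the bandwidth problem. Under (S), $hT\to0$. Put $b_n(u)=h^{-4}(1-e^{-h^2u/2})^2$. For a signed measure $\mu$, let $\mathbf C(\mu)$ minimize
$$J_n(\mathbf C;\mu)=R(K)|\mathbf C|^{-1/2}+\int b_n(t^\top\mathbf Ct)\,d\mu .$$
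Write $\mu_f=|\varphi_f|^2\nu$. Call a sequence $(\mu_n)$ *regular* if, in probability,
$$\int|t|^4\,d|\mu_n-\mu_{f_0}|\to0,\qquad h^{-4}\mu_n^-(\mathbb R^d)\to0 .$$

**Lemma 3.** *Suppose that (D), (S) and (L) hold.*

*(i) If $(\mu_n)$ and $(\mu_n')$ are regular and the latter is nonrandom, then*
$$\mathbf C(\mu_n)-\mathbf C(\mu_n')=\{\mathrm{Id}+o_P(1)\}\,T^4\int a_n(t/T)\,d(\mu_n-\mu_n').$$
*Here $a_n$ is even and does not depend on $\mu_n$. It satisfies $|a_n|\le C|t|^4$, and $a_n\to a_0$ locally uniformly.*

*(ii) Along a local sequence, the measures $\mu_{f_n}$, $\hat\mu_n=\kappa(\cdot/T)I_n\nu$ and $\mathbb E_{f_0}\hat\mu_n$ are regular, with or without the diagonal terms. Also $h^{-2}\mathbf H_{\rm MISE}=\mathbf C(\mu_{f_n})+o(r_n)$, and $\mathcal R=\mathcal R_{\Gamma_0}$.*

*Proof.* (i) The functions $b_n,b_n',b_n''$ are bounded in modulus by $u^2/4,\ u/2,\ 1/2$, and converge to these locally uniformly. So the integral in $J_n$ and its first two derivatives converge to those in $J$, uniformly on bounded sets of positive semidefinite matrices.

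For $\mathbf C$ of norm exceeding $u$, monotonicity of $b_n$ bounds the integral below by its value at the multiple of $\mathbf C$ with norm $u$, less $h^{-4}\mu_n^-(\mathbb R^d)$. This is at least $cu^2-o_P(1)$. Hence minimizers exist with probability tending to one and converge to $\mathbf C_0$.

Subtracting the two first-order conditions gives the formula, with
$$a_n(t)=-\mathcal A^{-1}\big[T^{-2}b_n'\{T^2t^\top\mathbf C(\mu_n')t\}\,tt^\top\big].$$
This converges to $a_0$ because $hT\to0$.

(ii) A local sequence converges in $L_2$ and is bounded in $|\cdot|_s$, so $|f_n-f_0|_2\to0$ by interpolation. This makes $\mu_{f_n}$ regular. Next,
$$\mathbb E\big|I_n-|\varphi_{f_n}|^2\big|\le C(n^{-1/2}|\varphi_{f_n}|+n^{-1}),\qquad n^{-1}\!\int|t|^4\kappa(t/T)\,d\nu=O\{(hT)^{d+4}\}.$$
The Cauchy–Schwarz inequality and dominated convergence give the first regularity condition for the other measures. The second follows from $I_n\ge-1/(n-1)$ and $h^{-4}T^d/n=(hT)^d$.

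After division by $h^4$, the last term of (1) is uniformly $O(h^d)$, and its first two derivatives in $\mathbf C$ are $O(h^{d+2})$. It therefore moves the minimizer by $O(h^{d+2})=o(r_n)$, as in Chacón & Duong (2012, Theorem 1).

Finally, the Hessian of the rescaled MISE is close to $\mathcal A$ near $\mathbf C_0$. Outside any neighbourhood of $\mathbf C_0$, its excess over the minimum stays bounded away from zero. So the truncated losses defining $\mathcal R$ and $\mathcal R_{\Gamma_0}$ differ by $o(1)$ uniformly. ∎

Two consequences will be used. First, along the sequences of Lemma 2, with $a_n$ among the test functions,
$$\frac{\mathbf H_{\rm MISE}(f_n)-\mathbf H_{\rm MISE}(f_0)}{h^2r_n}\to\langle a_0,p\rangle. \tag{9}$$
Second, suppose $\kappa=1$ on $\{|t|\le\eta\}$. Take $\mu_n'=\mu_{f_n}$, and use (5) with $\sup_{|t|>\eta}|a_n-a_0|/\omega\to0$. Along any local sequence, the minimizer of (2) then satisfies
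$$\frac{\hat{\mathbf H}-\mathbf H_{\rm MISE}}{h^2r_n}=Z_n(a_0\kappa)-\langle a_0(1-\kappa),p_{f_n}\rangle+o_P(1). \tag{10}$$

**Proof of Theorem 2.** The values of $a_0$ span the symmetric matrices, so $a=\Gamma a_0$ satisfies (A). By (9), the lower bound in Theorem 1 applies unchanged.

For the upper bound, minimize (2) with $\kappa=1_{\{|t|\le\eta\}}$ and add the correction
$$h^2r_n\Gamma^+\Psi\{(Y_n(1_{A_j}))_j\},$$
where $\Gamma^+$ is the pseudo-inverse. By (10), $\Delta_n$ equals (7) up to $o_P(1)$. This proves the identity.

The correction depends on $f_0$ only through the finite vector
$$v=\Big(R(f_0),\int t^{\otimes4}d\mu_{f_0}\Big).$$
This vector lies in the open set where $R>0$ and the quadratic form in $J$ is positive-definite. On that set $\sigma$, $\Gamma_0$ and the coefficients of $a_0$ are continuous.

For a given correction, the risk bound obtained from (5) and (7) is continuous in $v$, because $\Psi$ is bounded and Lipschitz. The constant $V=V_*$ is lower semicontinuous in $v$, being a supremum of continuous Bayes risks. So each $v$ has a neighbourhood on which one rule is $\varepsilon$-optimal. Take a locally finite cover by closed balls, each inside such a neighbourhood.

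Set aside $\lfloor\sqrt n\rfloor$ observations. Estimate $v$ by integrating their version of $I_n$ against $1$ and $t^{\otimes4}$ over $|t|\le\log n$. This estimate is consistent along local sequences. Apply the rule of a ball containing it, computing $I_n$ from the remaining observations; Lemmas 1 and 3 are unaffected. With probability tending to one, the chosen ball is among the finitely many that contain $v$. Conditioning on the reserved observations proves the last assertion. ∎

**Proof of Theorem 3.** (i) We use a hardest one-dimensional subproblem, following Donoho & Nussbaum (1990) and Donoho & Liu (1991).

For an affine rule of finite maximum risk, let $\lambda_\pm\ge0$ be the smallest numbers with $-\lambda_-\omega\le a-w\le\lambda_+\omega$ almost everywhere. The range of $\langle a-w,p\rangle$ then has closure $[-\lambda_-B,\lambda_+B]$. The best constant $b$ leaves maximum bias $\beta=B(\lambda_++\lambda_-)/2$.

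For given $\lambda_\pm$ the variance is minimized by
$$w=w_+-w_-,\qquad w_\pm=(a_\pm-\lambda_\pm\omega)_+ .$$
Polar coordinates give $\|w_\pm\|^2=S_\pm\lambda_\pm^{-q}$. Signs with $S_\pm=0$ are omitted throughout, with $\lambda_\pm=0$. For fixed $\beta$ the optimum has $\lambda_\pm\propto S_\pm^{1/(q+1)}$, and then
$$\|w\|^2=S(2\beta/B)^{-q}. \tag{11}$$
Minimizing $\beta^2+\sigma^2\|w\|^2$ gives the formula for $V_{\rm lin}$ and the thresholds in (4). At the optimum, $\beta^2=(1-\gamma)V_{\rm lin}$ and $\sigma\|w\|=\tau\beta$.

The first-order conditions in $\lambda_\pm$ say that $p_\pm=2\sigma^2w_\pm/\beta$ satisfy $\langle\omega,p_\pm\rangle=B$. For an omitted sign put $p_\pm=0$. Then
$$\|p_+-p_-\|=2\sigma\tau,\qquad\theta(p_+)-\theta(p_-)=2V_{\rm lin}/\beta .$$
Deleting a small neighbourhood of the origin and shrinking slightly puts $p_\pm$ in $\mathcal P$. The Bayes risk of the equal two-point prior therefore gives, with $Z$ standard normal,
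$$V\ge(V_{\rm lin}/\beta)^2e^{-\tau^2/2}\,\mathbb E\,\mathrm{sech}(\tau Z)\ge V_{\rm lin}(1+\tau^2)^{1/2}e^{-\tau^2/2}.$$
The last step uses $\mathrm{sech}\,y\ge e^{-y^2/2}$ and $V_{\rm lin}=\beta^2(1+\tau^2)$. Since $\tau<1$ and $(e/2)^{1/2}<1.17$, this proves (3).

(ii) Apply Lemma 3 with $\mu_n=\hat\mu_n$ and $\mu_n'=\mathbb E_{f_0}\hat\mu_n$, along a sequence from Lemma 2. With (9) and Lemma 1 this gives
$$\Delta_n-d_n\to Y(a\kappa)-\theta(p)\quad\text{in distribution},\qquad a=\Gamma a_0 .$$
The vector $d_n$ is nonrandom and does not depend on $p$. Pass to a subsequence on which $d_n$ converges or $|d_n|\to\infty$. In the first case $\mathcal R_\Gamma$ is at least the maximum risk of an affine rule. In the second it is infinite. Hence $\mathcal R_\Gamma\ge V_{\rm lin}(a)$, which exceeds $V(a)$ by Theorem 1.

For real $\Gamma$, use $\kappa_\eta$ and shift $\Delta_n$ by $B(\lambda_+-\lambda_-)/2$. By (5) and (10) the risk is at most $\beta^2+\sigma^2\|a\kappa_\eta\|^2$. This tends to $V_{\rm lin}(a)$ as $\eta\to0$. ∎

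**Proof of Corollary 1.** Choose $\lambda_\pm$ to minimize $\beta+z_\alpha\sigma\|w\|$ instead. By (11) the minimum is $x_\alpha$. By (10), the corresponding fixed pilots attain every $x>x_\alpha$.

The first-order conditions now say that $p_\pm=2z_\alpha\sigma w_\pm/\|w\|$, when nonzero, satisfy $\langle\omega,p_\pm\rangle=B$. Their distance is $2z_\alpha\sigma$ and their targets differ by $2x_\alpha$. If $x<x_\alpha$, modify them slightly so that they lie in $\mathcal P$, their distance is less than $2z_\alpha\sigma$, and their targets differ by more than $2x$.

By (9), a selector attaining $x$ would distinguish the two mixtures with total error at most $2\alpha+o(1)$. By (6), the total error is asymptotically at least $\mathbb E_0\min(\Lambda_+,\Lambda_-)>2\alpha$. This is a contradiction. ∎

**Proof of Corollary 2.** The quadratic estimators $r_n\{Y_n(a\kappa_\eta)+\beta\}$ give the upper bound.

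Conversely, take any quadratic estimator. Let $r_n^2v_n^2$ be the variance under $f_0$ of its second Hoeffding component. This is a multiple of the squared $L_2(f_0\otimes f_0)$ distance from the symmetrized kernel to the additive functions. By Lemma 2(i), the normalized variance of the estimator is therefore at least $\{1-o(1)\}v_n^2$ throughout $\mathcal S_n$. We may assume that $v_n$ is bounded.

Under $\Pi_n$ the first Hoeffding component has mean zero, by symmetry. By the Cauchy–Schwarz inequality, the normalized mean of the second is at most $v_n\{\binom n2\mathbb E\rho^2\}^{1/2}$ in modulus. Compare the bias at $f_0$ with the average bias under $\Pi_n$. By Lemma 2(ii), the local risk is at least
$$\inf_{v\ge0}\big[v^2+\tfrac14\{\theta(p)-v\|p\|/\sigma\}_+^2\big].$$
Let $p$ approach the function $p_+$ in the proof of Theorem 3(i). The bound tends to $(V_{\rm lin}/\beta)^2/(1+\tau^2)=V_{\rm lin}$. ∎

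**Proof of Theorem 4.** All constants in this proof are absolute.

*Reduction.* By symmetry $\mathbf C_0$ is a multiple of the identity. Let $\xi$ be uniform on the unit sphere of $\mathbb R^d$. Both terms of $J$ have Hessian forms proportional to
$$(\mathrm{tr}\,\mathbf E)^2+2\,\mathrm{tr}\,\mathbf E^2=d(d+2)\,\mathbb E(\xi^\top\mathbf E\xi)^2 .$$
Up to a scalar factor, therefore,
$$a(t)=\Gamma_0a_0(t)=|t|^4u(t/|t|),$$
where the coordinates of $u$ are an orthonormal basis of the quadratic forms on the sphere. In particular $\mathbb Eu(\xi)u(\xi)^\top=\mathbf I_N$, and $|u|^2=N$ by rotation invariance.

The scalings in Theorem 1 multiply all risks by a common factor and preserve the forms of the filters. So we may drop the scalar factor and take $B=\sigma=1$. Rescaling $\nu$ is equivalent to changing $\sigma$, so we may also take $\nu\{|t|\le r\}=r^d$.

Under (S), $q=(d+8)/(2s-4)$ lies in $(2,18)$. For $z\ge0$,
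$$\int_0^\infty(r^4z-\lambda r^{2s})_+^2\,d(r^d)=\frac{2d\,z^{q+2}\lambda^{-q}}{(d+8)(q+1)(q+2)}\asymp z^{q+2}\lambda^{-q}. \tag{12}$$

For $j\ge2$, a Gaussian polynomial of degree two has $L_j$ norm at most $j-1$ times its $L_2$ norm (Janson 1997, Theorem 5.10). Factoring a normal vector into its independent length and direction gives, for unit $e$,
$$\{\mathbb E|e^\top u(\xi)|^j\}^{1/j}\le j-1. \tag{13}$$

*One pilot.* By (8) and (12), an affine rule with maximum bias $\beta$ has maximum risk at least
$$\beta^2+cN^{1+q/2}\beta^{-q}\ge cN .$$
By (10), the filter $1_{\{|t|\le1\}}$ has regret at most $2N$. Theorem 3(ii) now shows that the numerator is of order $N$.

*Many pilots.* By (10), the normalized error of $\hat{\mathbf H}_e$ in direction $e$ has asymptotic bias at most $\lambda$. For small $\eta$, (12) and (13) bound its asymptotic variance by $C\lambda^{-q}$. The centred errors are jointly asymptotically normal.

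By the net property, step (iii) of Section 4.2 has error at most four times the largest of these errors. The Gaussian maximal inequality for $5^N$ variables gives
$$\mathcal R\le C(\lambda^2+N\lambda^{-q}).$$
Taking $\lambda=N^{1/(q+2)}$ gives $\mathcal R\le CN^\gamma$.

*All selectors.* Let $r^{-4s-d}=N$. For unit $e\in\mathbb R^N$ define
$$p_e(t)=c_1r^{-2s-d}\{26+e^\top u(t/|t|)\}_+\,1\{r^d/2\le|t|^d\le r^d\}.$$
These functions lie in $\mathcal P$ if $c_1$ is small. The Kullback–Leibler divergences between the corresponding laws are at most $c_1^2N$.

The event that $e^\top u$ or $e'^\top u$ is below $-26$ has probability at most $2/26^2$. By (13) and the Cauchy–Schwarz inequality, it carries at most half of $\mathbb E\{(e-e')^\top u\}^2$. Since the positive part is monotone,
$$(e-e')^\top\{\theta(p_e)-\theta(p_{e'})\}\ge c\,c_1r^{4-2s}|e-e'|^2 .$$
The sphere contains at least $2^{N-1}$ points at mutual distance at least $\frac12$, and $N\ge3$. For small $c_1$, Fano's inequality gives
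$$V(a)\ge c\,r^{8-4s}=cN^\gamma .$$

The denominator is thus of order $N^\gamma$, which the selector with many pilots attains, and the ratio is of order $N^{1-\gamma}$. Under (S), $0<\frac12-\gamma<2/(d+4)$. Hence $N^{1-\gamma}\asymp N^{1/2}\asymp d$. ∎
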